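# Planning with Landmarks and Options in Nearly Cube-Root Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration keeps one number for every state. Landmark-based planners keep only a few values and connect them by temporally extended actions, but their guarantees have depended on structure such as a faithful deterministic relaxation. We show that the saving in memory needs no such structure.

Consider any finite discounted Markov Decision Process (MDP) with $n$ states and $N$ state-action pairs, whose effective horizon, inverse accuracy $1/\varepsilon$ and encoding length are polynomial in $N$. For every fixed $\delta>0$, an $\varepsilon$-optimal policy can be computed with $O(N^{1/3+\delta})$ bits of working memory. The algorithm is deterministic given a read-only model, and randomized given a simulator. The best general bound that we can derive from earlier work is $\tilde O(\sqrt n)$, so with a bounded number of actions per state the exponent falls from $1/2$ to nearly $1/3$. The running time is $\exp(O(N^{1/3+\delta}))$, not polynomial.

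The proof combines a landmark set that spreads out optimal trajectories with a new iteration for linear programs that have bounded primal and dual solutions. This iteration reaches average error $\eta^2$ after solving $\tilde O(1/\eta)$ linear systems, in any dimension.

## 1. Introduction

We study how much memory is needed to plan in an MDP. Tabular dynamic programming stores a value for each state. Approximate Value Iteration stores less, and pays with an approximation error that depends on the MDP.

Mann, Mannor, and Precup (2015) proposed using options (Sutton, Precup, & Singh, 1999) to avoid representing most of the value function. Their Landmark-based Approximate Value Iteration (LAVI) stores values at a set of landmark states and asks a local planner for options that travel between them. Its loss bound has terms for the placement of the landmarks, the quality of a deterministic relaxation, the variation of the value function near landmarks, and the chance that an option misses its target. None of these is small for a general MDP.

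We ask whether a few stored values and a good generator of options suffice for *arbitrary* transition probabilities. For finite MDPs with polynomial horizon they do, and the number of stored values is about the cube root of the number of state-action pairs.

### 1.1 Motivation

A small table is of little use if the local planner needs a large one, so we charge for every bit the planner uses. The model is read-only and the policy is written to a write-only output. Write $H$ for the effective horizon. When $H$ and $1/\varepsilon$ are polynomial, earlier methods give the following bounds.

- **Value iteration** uses $\tilde O(n)$ bits.
- **Depth-first lookahead**, as in sparse sampling (Kearns, Mansour, & Ng, 2002), uses $\tilde O(H)$ bits. This does not help when the horizon is long.
- **Interior point methods** solve the MDP's linear program through $\tilde O(\sqrt N)$ linear systems (Renegar, 1988), or $\tilde O(\sqrt n)$ (Lee & Sidford, 2014). Recomputing iterates on demand (Borodin, 1977) turns this into $\tilde O(\sqrt n)$ bits. We have not seen this consequence stated, but we regard it as the bound to beat.

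### 1.2 Contributions

- We give a planner that uses $O(N^{1/3+\delta})$ bits on every finite MDP with polynomial horizon, inverse accuracy and encoding length (Theorem 1). A simulator can replace the model (Corollary 1).
- We give an iteration for linear programs whose primal and dual solutions are bounded in the max-norm. It reaches average error $O(\eta^2)$ with $O(\eta^{-1}\log(2/\eta))$ linear systems (Theorem 2). This iteration is our local planner.
- We show that asynchronous value iteration, with missing entries read as zero, can require $\Omega(\sqrt n)$ table entries under every order of backups and deletions (Proposition 1).

Section 2 fixes notation. Section 3 presents the algorithm and the main results, and Section 4 constructs the landmarks and options. Section 5 discusses related work and limitations. The longer proofs are in the appendices.

## 2. Background

An MDP has a set $X$ of $n$ states and a set of state-action pairs, which we call *actions*. An action $a$ belongs to a state $x_a$, has reward $r_a$, and has a nonnegative transition row $P_a\in\mathbb R^X$. Every state has an action.

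We absorb discounting into the rows. The MDP has *horizon* $H$ if each row sums to at most $1-1/H$, and the missing mass is the probability that the process ends. A discount factor $\gamma$ gives $H=1/(1-\gamma)$.

We write $V^\pi$ for the value of a policy, $V^*$ for the optimal value, and $\pi^*$ for a fixed deterministic optimal policy. The Bellman operator is $(\mathcal TV)(x)=\max_{a:x_a=x}(r_a+P_aV)$. By the usual contraction argument (Puterman, 1994), a policy $\pi$ that is greedy for $V$ satisfies

$$\|\mathcal TV-V\|_\infty\le \frac1{2H}\quad\Longrightarrow\quad V^\pi\ge V^*-1. \tag{1}$$

For a vector $u$, its positive and negative parts are $u^+,u^-\ge0$. The symbol $\circ$ denotes the coordinatewise product.

### 2.1 Options and Flows

Add to each state a *stop* action with a zero row. An *option* $o$ is a randomized stationary policy over the enlarged action set. Its backup $(\mathcal T^oV)(x)$ is the expected reward collected from $x$, plus $V$ at the state where it stops. Nothing is added if the process ends first. If $V\le V^*$, then $\mathcal T^oV\le V^*$.

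For a vector $f$ indexed by actions, define

$$(\operatorname{div}f)(y)=\sum_{a:x_a=y}f_a-\sum_a f_aP_a(y).$$

The expected action counts of an option started with mass $\alpha$ have divergence $\alpha$.

Call $f$ a *proper flow* if $f\ge0$ and $\operatorname{div}f\ge0$. It defines an option $o(f)$ that chooses actions in proportion to $f$, and stops at states with no outgoing flow. Started with mass $\operatorname{div}f$, this option has expected action counts $f$, since both solve the same nonsingular linear system. Started with any mass $0\le\alpha\le\operatorname{div}f$, its counts are at most $f$.

### 2.2 Computing with Little Memory

Memory means work-tape space. We use two standard facts about strings of length polynomial in $N$.

- **(M1)** If $k$ functions are computable in space $s_1,\dots,s_k$, their composition is computable in space $O(\sum_i(s_i+\log N))$. Each intermediate bit is recomputed whenever it is needed.
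- **(M2)** Sums, products and inverses of rational matrices are computable exactly in space $(\log N)^{O(1)}$ (Borodin, 1977; Borodin, Cook, & Pippenger, 1983).

Thus the vectors in our algorithms are defined but never stored.

## 3. Cube-Root Landmark Value Iteration

Fix $\delta>0$ and a size parameter $N\ge2$. Put

$$\Lambda=\lceil N^\delta\rceil,\qquad m=\max\{32,\lceil N^{1/3}\rceil\}.$$

Algorithm 1, Cube-Root Landmark Value Iteration (CLVI), solves MDPs of horizon $H=\Lambda^j$ to accuracy 1. Other accuracies follow by scaling the rewards. For $j=0$ all rows vanish, and $\mathrm{CLVI}_0$ picks the largest reward at each state.

For $j\ge1$, let $E_0$ be the least power of two that is at least $2H\max\{1,\max_a|r_a|\}$. Let $E_1$ be the power of two in $(\frac1{4H},\frac1{2H}]$. The *grid* consists of the integer multiples of $E_1/m$.

An *advice string* lists, for each round, at most $m(\lceil\log_2n\rceil+1)$ landmarks. It gives each of them a grid value in $[-E_0/2,E_0/2]$.

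**Algorithm 1: $\mathrm{CLVI}_j$.** For each advice string in turn:

1. Set $V\equiv-E_0/2$.
2. For $E=E_0,E_0/2,\dots,2E_1$, perform $\lfloor\log_2n\rfloor+1$ rounds of the following.
   - (a) Read this round's landmark set $\mathbb L$, and overwrite $V$ on $\mathbb L$ with the advised values.
   - (b) For each $S\in X^m$, let $o_S$ be the option generated in Section 4.4.
   - (c) Replace $V$ by $\max\{V,\max_S\mathcal T^{o_S}V\}$, rounded down to the grid.
3. If $\|\mathcal TV-V\|_\infty\le1/(2H)$, output the greedy policy and halt.

With correct advice the iterates stay pessimistic, meaning $V\le V^*$. As in the analysis of Mann et al. (2015), pessimism lets a good option help while a bad one does no harm. Step 3 ensures that wrong advice cannot cause a wrong answer.

### 3.1 Primitive Backups Alone

We first show that rescheduling primitive backups cannot give our bound. A *table planner of size $M$* holds values for at most $M$ states, starts with an empty table, and reads missing entries as zero. In each step it deletes an entry or writes $(\mathcal TV)(x)$ at one state $x$. The order of the steps may depend on the MDP in any way.

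**Proposition 1.** *For infinitely many $n$ there is an $n$-state MDP with one action per state, rewards in $[0,1]$, horizon $O(\sqrt n)$ and a state $x_0$ with $V^*(x_0)\ge1/2$, such that any table planner that writes a value of at least $V^*(x_0)/2$ at $x_0$ has size $\Omega(\sqrt n)$.*

The proof is in Appendix A. The proposition restricts only this class of planners.

### 3.2 General Analysis

**Theorem 1.** *Fix $c\ge1$ and $\delta>0$. Consider discounted MDPs with $N$ state-action pairs, rewards in $[-1,1]$, and rational data of at most $N^c$ bits each. Suppose that $1/(1-\gamma)\le N^c$ and $1/\varepsilon\le N^c$. A deterministic algorithm with read-only access to the MDP outputs a deterministic policy $\pi$ with*

$$V^\pi(x)\ge V^*(x)-\varepsilon\quad\text{for all }x\in X,$$

*using $O(N^{1/3+\delta})$ bits of working memory and time $\exp(O(N^{1/3+\delta}))$.*

The transitions may be dense and cyclic, and nothing is assumed about mixing or smoothness. For small enough $\delta$, the bound improves on $\tilde O(\sqrt n)$ whenever there are at most $n^{1/2-\Omega(1)}$ actions per state.

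For example, take a problem with $k$ stages, $k$ states per stage and two actions per state. The planner needs about $k^{2/3}$ bits. This is too little to hold one stage of the value function, or one trajectory.

**Corollary 1.** *Suppose the state and action sets are known, but the MDP is accessible only through a simulator that samples a reward in $[-1,1]$ and a next state for any requested action. If $1/(1-\gamma)$ and $1/\varepsilon$ are at most $N^c$, a randomized algorithm outputs an $\varepsilon$-optimal policy with probability at least $0.9$, using $O(N^{1/3+\delta})$ bits.*

Both results are proved in Appendix B. The exponent comes from a balance. Storing landmarks costs $\tilde O(m)$ bits, while the local planner costs about $\sqrt{N/m}$ bits.

## 4. Generating Options via Landmarks

Fix a round, just after step (a). Give stop actions the *residual reward* $\tilde r_a=0$, and give primitive actions

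$$\tilde r_a=\frac{r_a+P_aV-V(x_a)}{E}.$$

Discard primitive actions with $|\tilde r_a|>1$. We call the result the *residual MDP*.

For the analysis only, define

$$W=\frac{V^*-V}{E},\qquad s_a=W(x_a)-P_aW-\tilde r_a .$$

Suppose $0\le W\le1$. Then $s\ge0$. The stop action at $x$ has $s_a=W(x)$. The actions of $\pi^*$ have $s_a=0$, so none of them is discarded. Every vector $f$ satisfies

$$\langle\tilde r,f\rangle=\langle W,\operatorname{div}f\rangle-\langle s,f\rangle. \tag{2}$$

In particular, if an option $o$ has expected action counts $f$ from $x$, then

$$\frac{V^*(x)-(\mathcal T^oV)(x)}{E}=\langle s,f\rangle. \tag{3}$$

A good option is therefore a flow of small $s$-cost. Our local planner finds one quickly provided that some good flow is small in every coordinate. A coordinate can be large because many trajectories pass through it, or because one trajectory returns to it many times. We treat these two causes in turn.

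### 4.1 Landmarks Spread Out Trajectories

Let $\chi_{\mathbb L}(x,y)$ be the probability that $\pi^*$, started at $x$, visits $y$ strictly before visiting any state of $\mathbb L$. Time zero counts as a visit, and $\mathbb L$ need not be visited at all.

**Lemma 1.** *For every nonempty $B\subseteq X$ there is a set $\mathbb L$ of at most $m(\lceil\log_2n\rceil+1)$ states such that*

$$\frac1{|B|}\sum_{x\in B}\chi_{\mathbb L}(x,y)\le\frac2m\quad\text{for all }y\in X.$$

The proof adapts the stable-lottery argument of Cheng, Jiang, Munagala, and Wang (2020). Trajectories play the part of voters who rank states by time of first visit.

*Proof.* Write $\chi_{\mathbb L}(y)$ for the left side. Given any distribution on $X$, draw $y_0,\dots,y_m$ independently from it. The events that $y_i$ is visited strictly before all the other draws are disjoint and equally likely. Hence $\mathbb E\,\chi_{\{y_1,\dots,y_m\}}(y_0)\le1/(m+1)$.

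By the minimax theorem, some distribution over sets of at most $m$ states has $\mathbb E\,\chi_{\mathbb L}(y)\le1/(m+1)$ for every $y$. For a fixed $y$, one draw has $\chi_{\mathbb L}(y)>2/m$ with probability below $1/2$. Adding landmarks only decreases $\chi$. So the union of $\lceil\log_2n\rceil+1$ independent draws works for all $y$ with positive probability. ∎

### 4.2 A Shorter Horizon Reveals the Loops

Let $C(x)$ be the expected number of visits to $x$ when $\pi^*$ starts at $x$. We compute a scale $g_a$ that accounts for these returns, together with a flow $\nu^a$ that uses action $a$ cheaply.

Multiply every row of the residual MDP by $1-\Lambda/H$, which gives horizon $\Lambda^{j-1}$. For a retained primitive action $a$, add a bonus $\beta$ to its reward and run $\mathrm{CLVI}_{j-1}$. Do this for each

$$\beta\in\{4\cdot2^{-i}:0\le i\le\lceil\log_2H\rceil\}.$$

Take the smallest $\beta$ for which the returned policy has value at least 2 at $x_a$. Let $f$ be that policy's expected action counts from $x_a$ in the shortened MDP. Obtain $\hat f$ by adding $(\Lambda/H)\sum_bf_bP_b(y)$ to the stop action at each state $y$. Set

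$$g_a=\frac1\beta,\qquad \nu^a=\frac{\hat f}{\beta f_a}.$$

For a stop action $a$, set $g_a=m$ if $x_a\in\mathbb L$, and $g_a=1$ otherwise. Let $\nu^a$ put flow $g_a$ on $a$ alone.

**Lemma 2.** *Suppose that $\mathrm{CLVI}_{j-1}$ is correct, $0\le W\le1$, and $W\le1/m$ on $\mathbb L$. Then every $\nu^a$ is a well-defined proper flow with*

$$\nu^a_a=g_a,\qquad \langle s,\nu^a\rangle\le1.$$

*Moreover, $C(x)\le16\Lambda\, g_{\pi^*(x)}$ for every state $x$.*

The proof is in Appendix B.1.

### 4.3 The Local Planner

This subsection does not involve MDPs. Let $U$ be a subspace of $\mathbb R^D$, and let $u_0\in U^\perp$ and $v_0\in U$. A primal-dual pair of linear programs asks for nonnegative orthogonal vectors in

$$\mathcal U=u_0+U\qquad\text{and}\qquad\mathcal V=v_0+U^\perp.$$

Fix $\eta\in(0,1]$ and put $\tau=\eta/4000$. Let $\theta$ be uniform on $[\eta,2\eta]$. For scalars $u,v$ with $z=u-v$, define

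$$\phi_\theta(z)=\sqrt{z^2+\theta^2},\qquad G_\theta=\phi_\theta(z)-u-v,$$

$$\bar u=\mathbb E\big[\mathbf 1\{G_\theta>0\}(1+\phi_\theta'(z))\big],\qquad \bar v=\mathbb E\big[\mathbf 1\{G_\theta>0\}(1-\phi_\theta'(z))\big].$$

Let $\rho=\phi_\eta(z)/\eta$ if $z\ge0$, and $\rho=\eta/\phi_\eta(z)$ otherwise. For vectors, these definitions apply coordinatewise.

**Algorithm 2: Local planner.** Start at $(u,v)=(u_0,v_0)$. Repeat $T=\lceil\tau^{-1}\ln(4/\eta^2)\rceil$ times:

1. Find $\dot u\in U$ and $\dot v\in U^\perp$ such that
$$\dot u+\rho\circ\dot v=\tau\big(\bar u-u+\rho\circ(\bar v-v)\big).$$
2. Replace $(u,v)$ by $(u+\dot u,v+\dot v)$.

Step 1 has a unique solution, because $\rho^{-1/2}\circ U$ and $\rho^{1/2}\circ U^\perp$ are orthogonal complements.

**Theorem 2.** *Suppose that $u^*\in\mathcal U$ and $v^*\in\mathcal V$ both lie in $[0,\frac12]^D$. Then the final iterate $u\in\mathcal U$ of Algorithm 2 satisfies*

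$$\langle v^*,u^+\rangle+\tfrac12\|u^-\|_1\le\langle u^*,v^*\rangle+11\eta^2D. \tag{4}$$

*If $\mathcal U$ and $\mathcal V$ have rational descriptions of length polynomial in $N$, and $1/\eta$ is polynomial in $N$, then a rational $u\in\mathcal U$ satisfying (4) is computable in space $\eta^{-1}(\log N)^{O(1)}$. The space bound holds even when no such pair $u^*,v^*$ exists.*

The proof is in Appendix C. The algorithm does not know $u^*$ or $v^*$. Unlike an interior point method, it lets coordinates become negative, and the orthogonality of $\dot u$ and $\dot v$ pays for these violations. The square in (4) is essential: an error of order $\eta D$ would lead back to square-root memory.

### 4.4 From a Flow to an Option

Let $\lambda=\lceil\log_2n\rceil+5$ and $\Gamma=16\Lambda\lambda$. Let $D$ be the number of actions in the residual MDP. Let $\eta\le1$ be the largest power of two with

$$44\,\Gamma\eta^2D\le m/32. \tag{5}$$

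Given $S=(x_1,\dots,x_m)$, let $\alpha$ place one unit of mass at each $x_i$. Apply Theorem 2 to

$$U=\{u:\operatorname{div}(g\circ u)=0\},$$

$$\mathcal U=\{u:\operatorname{div}(2\Gamma g\circ u)=\alpha\},\qquad \mathcal V=-\tfrac12g\circ\tilde r+U^\perp.$$

Repair the negative coordinates of the output by setting

$$f=2\Gamma\Big(g\circ u+\sum_au_a^-\nu^a\Big), \tag{6}$$

and let $o_S=o(f)$. If any step of the construction is undefined or aborts, let $o_S$ stop immediately.

**Lemma 3.** *Suppose that $\mathrm{CLVI}_{j-1}$ is correct and a round starts with a grid-valued $V$ satisfying $0\le V^*-V\le E$. For some advice, the round ends with a $V'$ such that $V\le V'\le V^*$ and*

$$|\{x:V^*(x)-V'(x)>E/2\}|\le\tfrac12\,|\{x:V^*(x)-V(x)>E/2\}|.$$

The proof is in Appendix B.2.

## 5. Discussion

For finite MDPs with polynomial horizon, planning can be organized around $\tilde O(N^{1/3})$ stored landmark values with no structural error term. The overall design of landmarks, a local planner and pessimistic option backups comes from Mann et al. (2015). Our landmarks have a different job from theirs. Options do not steer toward them. They are placed so that no other state carries much of the optimal traffic. Jinnai, Abel, Hershkowitz, Littman, and Konidaris (2019) also study the choice of options for planning, but they minimize iterations rather than memory.

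Guessing values at a few states and then verifying them is the basis of the method of Chatterjee, JafariRaviz, Saona, and Svoboda (2025), who use it to reduce the number of backups. Barnes, Buss, Ruzzo, and Schieber (1998) combine a stored set of vertices with local search to solve directed reachability in sublinear space. Williams (2025) simulates multitape time $t$ in space $O(\sqrt{t\log t})$. Even for a linear-time MDP solver, that simulation would stop at the square root.

The closest precedents for Theorem 2 are interior point methods for unit-capacity flows (Mądry, 2013; Kathuria, Liu, & Sidford, 2020; Axiotis, Mądry, & Vladu, 2020). They also exploit bounded solutions to take long steps, and the latter two reach nearly cube-root iteration counts using solvers for mixed-norm flows on graphs. Theorem 2 applies to any subspace and solves only linear systems. The function $\phi_\theta$ is the complementarity smoothing of Chen and Harker (1993).

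Three limitations remain.

1. Theorem 1 concerns memory. Enumeration and recomputation make the algorithm impractical.
2. The bound depends on the number of state-action pairs and assumes a polynomial horizon. It does not give exact solutions.
3. We do not show that $1/3$ is the best exponent.

There is evidence that the exponent cannot easily be driven to zero. Every language in P has a public-coin interactive proof with a logarithmic-space, polynomial-time verifier (Goldwasser, Kalai, & Rothblum, 2015), and the configurations of that verifier form an MDP of polynomial size and horizon. Arbitrarily small exponents would therefore put P in sublinear space, and so separate P from PSPACE.

## Appendix A. Proof of Proposition 1

Let $w=2^k$. The MDP has layers $0,\dots,w$, each containing all $k$-bit strings. A transition moves to the next layer, drops the first bit and appends a fair random bit. The last layer pays 1 and ends the process. All other rewards are zero. With $\gamma=1-1/(2w)$, a state $x_0$ in layer 0 has value $\gamma^w\ge1/2$.

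Each write creates a *version* of an entry, computed from the versions of its successors that are in the table at that time. Start from the version at $x_0$ with value at least $\gamma^w/2$, and follow a random path $\sigma$ through the versions that were read. Call $\sigma$ *credited* if it reaches a version in the last layer without meeting a missing entry. The value written at $x_0$ is $\gamma^w\mu$, where $\mu=\Pr[\sigma\text{ is credited}]$. So $\mu\ge1/2$. For a credited path, let $t(\sigma)$ be the time at which its last-layer version was created.

For $0\le j<w$, let $\sigma^j$ agree with $\sigma$ through layer $j$ and continue independently. By the Cauchy-Schwarz inequality and symmetry,

$$\Pr[\sigma\text{ and }\sigma^j\text{ are credited, and }t(\sigma^j)\le t(\sigma)]\ge\mu^2/2.$$

Suppose this event occurs, and consider the moment just after time $t(\sigma)$. The last version on $\sigma^j$ has been created, but the common version in layer $j$ has not. So some version on $\sigma^j$, in a layer beyond $j$, has been created and is still to be read by its predecessor. It must be in the table.

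Given $\sigma$, the table at that moment is a fixed set of at most $M$ states. The path $\sigma^j$ visits a given state of layer $i>j$ with probability at most $\max\{2^{j-i},1/w\}$. These bounds sum to at most 2 over $j<i$. Hence $w\mu^2/2\le2M\mu$, which gives $M\ge w/8$. Since $n=w(w+1)$, the claim follows. ∎

## Appendix B. Proof of Theorem 1 and Supporting Lemmas

Appendix B.1 establishes the scales, and Appendix B.2 shows that a round makes progress. Appendix B.3 combines the rounds and counts memory. Appendix B.4 treats simulators.

### B.1 Proof of Lemma 2

For a stop action, $\langle s,\nu^a\rangle=g_aW(x_a)\le1$, and the other claims are immediate.

Let $a$ be primitive. Take any stationary policy in the shortened MDP, with counts $f$ from $x_a$, and form $\hat f$ as in Section 4.2. The added stops compensate exactly for the shortened rows, so $\operatorname{div}\hat f$ is a unit mass at $x_a$. Summing the divergence over states shows that $\hat f$ has total stop flow at most 1. By (2), the policy's value at $x_a$, including the bonus, is

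$$\beta f_a+W(x_a)-\langle s,\hat f\rangle. \tag{7}$$

For $\beta=4$, taking $a$ once and stopping earns at least 3. So the returned policy earns at least 2, and a successful bonus exists.

For any successful bonus, (7) gives $\beta f_a\ge1+\langle s,\hat f\rangle$. Hence $f_a>0$, and $\nu^a$ is a proper flow with $\nu^a_a=1/\beta$ and $\langle s,\nu^a\rangle\le1$.

Now let $a=\pi^*(x)$ and $C=C(x)$. Let $C'$ be the corresponding count in the shortened MDP. The probability that the process ends before returning to $x$ is $1/C$. Let $\bar t$ be the expected number of steps until it returns or ends. Each step ends it with probability at least $1/H$, so $\bar t/H\le1/C$. Shortening adds an independent chance $\Lambda/H$ of ending at each step. Therefore

$$\frac1{C'}\le\frac1C+\frac{\Lambda\bar t}H\le\frac{2\Lambda}C.$$

Since $1\le C'\le H$, one of the tested bonuses has $4\le\beta C'<8$. Under $\pi^*$, only the added stops have positive $s$-cost, so (7) is at least $\beta C'-1\ge3$. This bonus is successful. Thus $g_a\ge C'/8\ge C/(16\Lambda)$. ∎

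### B.2 Proof of Lemma 3

Let $B=\{x:V^*(x)-V(x)>E/2\}$. Take $\mathbb L$ from Lemma 1, or $\mathbb L=\emptyset$ if $B$ is empty. Advise the values of $V^*$ on $\mathbb L$, rounded down to the grid.

After step (a) we have $0\le W\le1$, and $W\le1/m$ on $\mathbb L$, so Lemma 2 applies. Steps (a) and (c) never decrease $V$, and they keep $V\le V^*$. This settles the case $B=\emptyset$.

**Choosing the sources.** Draw $x_1,\dots,x_m$ independently and uniformly from $B$. Call $S$ *spread* if

$$\sum_i\chi_{\mathbb L}(x_i,y)\le\lambda\quad\text{for all }y.$$

We have $2^t\le1+t$ on $[0,1]$. So Lemma 1 gives $\mathbb E\,2^{\sum_i\chi_{\mathbb L}(x_i,y)}\le e^2$. By Markov's inequality and a union bound, $S$ fails to be spread with probability at most $ne^22^{-\lambda}\le1/4$.

**A bounded primal-dual pair.** Fix a spread $S$. Let $f^*$ be the expected action counts, from $\alpha$, of the option that follows $\pi^*$ and stops on reaching $\mathbb L$.

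At a state $y\notin\mathbb L$, the action $a=\pi^*(y)$ has $f_a^*\le\lambda C(y)\le\Gamma g_a$. At a landmark, the stop action has $f_a^*\le m=g_a$. All other counts are zero. Only the stops have positive $s$-cost, so $\langle s,f^*\rangle\le m\cdot(1/m)=1$.

Set

$$u_a^*=\frac{f_a^*}{2\Gamma g_a},\qquad v_a^*=\frac{g_as_a}2.$$

Then $u^*\in\mathcal U\cap[0,\frac12]^D$. By (2), the vector $g\circ(s+\tilde r)$ is orthogonal to $U$, so $v^*\in\mathcal V$. Also $g_as_a\le\langle s,\nu^a\rangle\le1$, so $v^*\in[0,\frac12]^D$. Finally, $4\Gamma\langle u^*,v^*\rangle=\langle s,f^*\rangle\le1$.

**The generated option.** The flow $f$ in (6) is nonnegative because $\nu^a_a=g_a$. It has $\operatorname{div}f\ge\alpha$ because each $\nu^a$ is proper. By Lemma 2, Theorem 2 and (5),

$$\langle s,f\rangle\le4\Gamma\Big(\langle v^*,u^+\rangle+\tfrac12\|u^-\|_1\Big)\le1+44\,\Gamma\eta^2D\le\frac m{16}.$$

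The counts of $o_S$ from $\alpha$ are at most $f$. So (3) gives

$$\sum_i\big(V^*(x_i)-(\mathcal T^{o_S}V)(x_i)\big)\le\frac{mE}{16}.$$

The terms are nonnegative, so at most $m/4$ of them exceed $E/4$.

**Maximizing over all source tuples.** Let $B'$ consist of the states of $B$ at which *every* generated option has a backup more than $E/4$ below $V^*$. This set does not depend on the random draw of $S$. A spread tuple has at most $m/4$ entries in $B'$. Taking expectations,

$$\frac{|B'|}{|B|}\le\frac14+\Pr[S\text{ is not spread}]\le\frac12.$$

Rounding loses at most $E/4$, so the states of $B\setminus B'$ end with error at most $E/2$. The states outside $B$ already had error at most $E/2$. ∎

### B.3 Proof of Theorem 1

We prove the following by induction on the constant $j$.

> For MDPs of horizon $\Lambda^j$ with $O(N)$ actions, whose reward magnitudes and encoding lengths are polynomial in $N$, $\mathrm{CLVI}_j$ returns a policy with $V^\pi\ge V^*-1$ in space $N^{1/3+\delta/2}(\log N)^{O(1)}$.

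The constants may depend on $j$ and on the polynomial bounds. The case $j=0$ is immediate.

Let $j\ge1$. The recursive instances have at most twice as many actions, rewards bounded by 5, and polynomial encoding length. So the induction hypothesis covers them.

**Correctness.** Initially $0\le V^*-V\le E_0$. By Lemma 3, suitable advice halves the number of states with error above $E/2$ in each round. After $\lfloor\log_2n\rfloor+1$ rounds there are none, which is the precondition for the next value of $E$.

Thus some advice string ends with $0\le V^*-V\le E_1$. Then also $0\le V^*-\mathcal TV\le E_1$, so this string passes step 3. By (1), any string that passes yields a correct policy.

**Memory.** There are $O(\log^2N)$ rounds, so the advice occupies $m(\log N)^{O(1)}$ bits. Under any advice, step (c) increases $\|V\|_\infty$ by at most $H\max_a|r_a|$. All values therefore remain polynomially bounded grid points.

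View one round as a function from the old vector $V$ to the new one. To compute one output coordinate, it needs:

- $O(m\log N)$ bits to enumerate $S$ and keep a running maximum;
- the space of $\mathrm{CLVI}_{j-1}$, plus $(\log N)^{O(1)}$ bits, to produce any requested bit of the scales and repair flows;
- $\eta^{-1}(\log N)^{O(1)}$ bits for the local planner;
- $(\log N)^{O(1)}$ bits, by (M2), to form the residual MDP, the affine spaces, the flow (6) and the option backup.

By (5), $\eta^{-1}=O(N^{1/3}\sqrt{\Lambda\log N})$. All intermediate strings have polynomial length. Applying (M1) within a round, and then across rounds, gives the claimed space. The final test and each greedy action are computed by recomputing $V$ on demand. This completes the induction.

For Theorem 1, take $j=\lceil c/\delta\rceil$ and multiply the rewards by $\lceil1/\varepsilon\rceil$. The time bound follows by counting the configurations of a deterministic machine that halts. ∎

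### B.4 Proof of Corollary 1

We use randomly shifted rounding (Saks & Zhou, 1999) to make the simulator behave like a fixed model. There are $J=N(n+1)$ transition probabilities and mean rewards. Let $\xi$ be an inverse polynomial in $N$, and let $Q=60J$.

Draw a shift uniformly from $\{0,\xi/Q,\dots,(Q-1)\xi/Q\}$ and store it. Consider the grid of spacing $\xi$ with this shift. Each parameter lies within $\xi/Q$ of a grid point with probability at most $3/Q$. So with probability at least $0.95$, none does.

Round all parameters down to this grid, and replace negative probabilities by zero. The resulting MDP still has horizon $H$. Every policy's value changes by $O(n\xi H^2)$, which is at most $\varepsilon/4$ for a suitable $\xi$. Run the algorithm of Appendix B.3 on it with accuracy $\varepsilon/2$.

Whenever the algorithm reads a parameter, estimate it afresh to accuracy $\xi/Q$ and round the estimate. On the event above, every accurate estimate rounds to the same value as the true parameter. There are $\exp(O(N^{1/3+\delta}))$ reads. By Hoeffding's inequality, polynomially many samples per read make all estimates accurate with probability at least $0.95$. The counters and the shift take $O(\log N)$ bits. ∎

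## Appendix C. Proof of Theorem 2

For scalars $u,v$, define the convex penalty

$$h(u,v)=\mathbb E\,[G_\theta^+].$$

Since $|z|\le\phi_\theta(z)\le|z|+2\eta$, we have

$$u^-+v^-\le h(u,v)\le2|u|+2|v|+2\eta. \tag{8}$$

The quantity $G_\theta$ is strictly increasing in $\theta$, so it vanishes with probability zero. Hence $h$ is differentiable, with $\nabla h=-(\bar v,\bar u)$.

We show that Algorithm 2 decreases the potential

$$\Phi(u,v)=\langle u,v\rangle+\sum_{i=1}^Dh(u_i,v_i).$$

Appendix C.1 bounds the effect of a step on one coordinate. Appendix C.2 sums these bounds, and Appendix C.3 deals with finite precision.

### C.1 Bounding One Coordinate

Fix scalars $u,v$. For a displacement $d=(d_1,d_2)$, let

$$R(d)=h(u+d_1,v+d_2)-h(u,v)+\bar vd_1+\bar ud_2 .$$

This remainder is a convex function of $d$.

**Lemma 4.** *We have*

$$(\bar u-u)(\bar v-v)\ge uv+h(u,v)+\tfrac12\bar u\bar v-8\eta^2. \tag{9}$$

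*If $p+\rho q=0$ and $d=\tau(\bar u-u,\bar v-v)+(p,q)$, then*

$$R(d)\le\tau\eta^2+\frac\tau2\,\bar u\bar v+\frac{|pq|}{2\tau}. \tag{10}$$

*Proof.* Exchanging $u$ and $v$ exchanges $\bar u$ and $\bar v$ and inverts $\rho$. So we may assume $z\ge0$. Write $\phi=\phi_\eta(z)\ge\eta$ and $\omega=\Pr[G_\theta>0]$.

We have $1-\phi_\theta'^2=\theta^2/\phi_\theta^2$ and $\eta/\phi\le\theta/\phi_\theta\le2\eta/\phi$. It follows that

$$0\le1-\phi_\theta'\le\frac{4\eta^2}{\phi^2},\qquad \bar u\le2\omega,\qquad\bar v\le\frac{4\omega\eta^2}{\phi^2},\qquad\bar u\bar v\ge\frac{\omega^2\eta^2}{\phi^2}. \tag{11}$$

The last bound is the Cauchy-Schwarz inequality.

**Proof of (9).** We can write

$$G_\theta=-(1-\phi_\theta')u-(1+\phi_\theta')v+\theta^2/\phi_\theta. \tag{12}$$

Taking the expectation on the event $G_\theta>0$ and using (11),

$$h+\bar vu+\bar uv\le\frac{4\omega\eta^2}{\phi}\le4\eta\sqrt{\bar u\bar v}\le\tfrac12\bar u\bar v+8\eta^2.$$

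This rearranges to (9).

**A general bound on $R$.** A displacement $d$ changes $G_\theta$ by $\ell_\theta+\kappa_\theta$. Here

$$\ell_\theta=-(1-\phi_\theta')d_1-(1+\phi_\theta')d_2$$

is the linear part, and $\kappa_\theta\ge0$ is the Taylor remainder of $\phi_\theta$ for the increment $\zeta=d_1-d_2$. We have

$$\kappa_\theta\le\frac{\zeta^2}{2\phi}\ \text{ always},\qquad \kappa_\theta\le\frac{16\eta^2\zeta^2}{\phi^3}\ \text{ if }|\zeta|\le\phi/2. \tag{13}$$

The first bound follows from concavity of the square root. The second follows from $\phi_\theta''=\theta^2/\phi_\theta^3$, since $\phi_\theta\ge\phi/2$ along the segment.

For any reals $G,\ell$ and any $\kappa\ge0$,

$$(G+\ell+\kappa)^+-G^+-\mathbf 1\{G>0\}\ell\le\kappa+|\ell|\,\mathbf 1\{|G|\le|\ell|\}.$$

Let $\bar\ell$ bound $|\ell_\theta|$ over those $\theta$ with $|G_\theta|\le|\ell_\theta|$. Since $\partial_\theta G_\theta\ge\eta/\phi$ and $\theta$ has density $1/\eta$, we have $\Pr[|G_\theta|\le\bar\ell]\le2\bar\ell\phi/\eta^2$. Therefore

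$$R(d)\le\sup_\theta\kappa_\theta+\frac{2\bar\ell^{\,2}\phi}{\eta^2}. \tag{14}$$

**Proof of (10).** The displacement in (10) is the average of the following three.

*(i) The displacement $-3\tau(u,v)$.* Here $|\zeta|\le3\tau\phi\le\phi/2$, so $\kappa_\theta\le144\tau^2\eta$. By (12), $\ell_\theta=-3\tau(G_\theta-\theta^2/\phi_\theta)$. If $|G_\theta|\le|\ell_\theta|$, then $|\ell_\theta|\le\frac12|\ell_\theta|+12\tau\eta^2/\phi$. So we may take $\bar\ell=24\tau\eta^2/\phi$, and (14) gives

$$R\le1296\,\tau^2\eta.$$

*(ii) The displacement $3\tau(\bar u,\bar v)$.* Here $|\zeta|\le6\tau\omega\le\phi/2$. By (11), $|\ell_\theta|\le48\tau\omega\eta^2/\phi^2$. So

$$R\le(576+4608)\frac{\tau^2\omega^2\eta^2}{\phi^3}\le5184\,\frac{\tau^2}{\eta}\,\bar u\bar v.$$

*(iii) The displacement $3(p,q)$.* Here $|q|=\eta|p|/\phi\le|p|$. So $|\zeta|\le6|p|$ and $|\ell_\theta|\le18\eta|p|/\phi$. Using the first bound in (13),

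$$R\le(18+648)\frac{p^2}{\phi}=666\,\frac{|pq|}{\eta}.$$

No bound on the size of $p$ was needed.

By convexity,

$$R(d)\le432\,\tau^2\eta+1728\,\frac{\tau^2}{\eta}\,\bar u\bar v+222\,\frac{|pq|}{\eta}.$$

Substituting $\eta=4000\tau$ gives (10). ∎

### C.2 Bounding the Potential

Consider one step of Algorithm 2, and define the vectors

$$p=\dot u-\tau(\bar u-u),\qquad q=\dot v-\tau(\bar v-v).$$

The linear system says that $p+\rho\circ q=0$. Hence $\langle p,q\rangle=-\sum_i|p_iq_i|$.

Since $\langle\dot u,\dot v\rangle=0$, the potential changes by $F+\sum_iR_i$. Here $R_i$ is the remainder in coordinate $i$, and

$$F=\langle\dot u,v-\bar v\rangle+\langle\dot v,u-\bar u\rangle.$$

Expanding $\langle p,q\rangle$ and using orthogonality again,

$$\langle p,q\rangle=\tau F+\tau^2\langle\bar u-u,\bar v-v\rangle.$$

Together with (9), this gives

$$F\le-\frac1\tau\sum_i|p_iq_i|-\tau\Phi-\frac\tau2\langle\bar u,\bar v\rangle+8\tau\eta^2D.$$

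Adding (10) over all coordinates yields

$$\Phi_{\rm new}\le(1-\tau)\Phi+9\tau\eta^2D-\frac1{2\tau}\sum_i|p_iq_i|. \tag{15}$$

The starting points $u_0$ and $v_0$ are orthogonal. They are the minimum-norm points of $\mathcal U$ and $\mathcal V$, so each has Euclidean norm at most $\sqrt D/2$. By (8), the initial potential is at most $4D$.

Allow an additional error of $\tau\eta^2D$ in the potential at each step, for use in Appendix C.3. Then (15) gives

$$\Phi_T\le4D(1-\tau)^T+10\eta^2D\le11\eta^2D.$$

Finally, $\langle u-u^*,v-v^*\rangle=0$, so $\langle u,v\rangle=\langle u,v^*\rangle+\langle u^*,v\rangle-\langle u^*,v^*\rangle$. By (8) and the bounds $0\le u^*,v^*\le\frac12$,

$$\Phi(u,v)\ge\langle v^*,u^+\rangle+\tfrac12\|u^-\|_1-\langle u^*,v^*\rangle. \tag{16}$$

Combining the last two displays proves (4).

### C.3 Precision and Memory

**The iterates stay polynomially bounded.** By (15) and (16), $-D/4\le\Phi\le14D$ throughout. Then (15) implies $\sum_i|p_iq_i|\le D$ at every step.

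Let $b=1+\|u\|_\infty+\|v\|_\infty$. Both $\rho_i$ and $1/\rho_i$ are at most $b/\eta$, so $|p_i|,|q_i|\le\sqrt{Db/\eta}$. Allowing rounding to add 1 to $b$, we get

$$b_{\rm new}\le b+2+2\sqrt{Db/\eta}.$$

Thus $\sqrt b$ grows by at most $2\sqrt{D/\eta}$ per step, and $b$ stays below an explicit polynomial in $D/\eta$. The implementation aborts if this bound is exceeded. That can happen only when the hypothesis of the theorem fails.

**Rounding.** Let $\Pi$ be the orthogonal projector onto $U$, which is a rational matrix. Represent an iterate by the single vector $t=u+v$, from which

$$u=u_0+\Pi(t-v_0),\qquad v=v_0+(I-\Pi)(t-u_0).$$

Every $t$ gives a pair in $\mathcal U\times\mathcal V$, so rounding $t$ preserves the affine constraints exactly.

On $\mathcal U\times\mathcal V$ we have $\langle u,v\rangle=\langle u_0,v\rangle+\langle u,v_0\rangle$. Also, $h$ is 2-Lipschitz in each argument. Hence $\Phi$ is Lipschitz in $t$ with a polynomial constant. To stay within the error allowed in Appendix C.2, it therefore suffices to compute each step to inverse-polynomial accuracy.

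In the bounded region, $\rho$, $\bar u$ and $\bar v$ are Lipschitz in $(u,v)$ with polynomial constants. For $\bar u$ and $\bar v$ this uses $\partial_\theta G_\theta\ge\eta/\phi$. They can be approximated to any inverse-polynomial accuracy by Riemann sums over $O(\log N)$-bit numbers.

The linear system in Algorithm 2 is an orthogonal decomposition after scaling by $\rho^{-1/2}$. Its inverse therefore has polynomial norm, whatever the subspace $U$. So these approximations suffice. We solve the approximate system exactly by (M2), and round the new $t$ to $O(\log N)$ bits per coordinate.

Each step is thus a function on polynomial-length strings, computable in space $(\log N)^{O(1)}$. By (M1), all $T$ steps together take space $\eta^{-1}(\log N)^{O(1)}$. ∎
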